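# The Exact Limits of Bayesian Nonparametric Out of Distribution Detection and the Suboptimality of Relative Mahalanobis Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bayesian nonparametric mixture, an outlier belongs to a new class drawn from the same prior as the training classes. We determine how well such outliers can be detected. For every prior, every likelihood and equal class sizes, the optimal AUROC is
$$\frac{1+A}{2}+\frac14\,\mathbb E|a(X)-a(X')|$$
up to an error of $4\sqrt\Delta$. Here $A$ is the closed-set Bayes accuracy, $a(x)$ is that accuracy at the point $x$, the points $X,X'$ are independent, and $\Delta$ is top-2 accuracy minus top-1 accuracy. The order of the error is sharp. For Gaussian mixtures with many classes, we derive the limiting AUROC of the relative Mahalanobis distance score (RMDS) and show that it is strictly suboptimal unless the class signal is spread over weak directions. In one example RMDS attains $3/4$ while the optimum is $5/6$. Replacing its maximum by a log-sum-exp recovers the optimum. We also find the sharp detection threshold of the hierarchical full covariance model.

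## 1 Introduction

Out-of-distribution (OOD) detection asks whether a test point belongs to any of the classes seen in training. Without an assumption on the outliers, no detector can be called best. A Dirichlet process mixture model (DPMM) supplies a natural assumption: new classes arise in the same way as old ones.

Linderman et al. (2026) used this idea to interpret the relative Mahalanobis distance score (RMDS; Ren et al., 2021). They showed that, when within-class variation is small, a rescaled RMDS lies within about $\log K$ of the DPMM score for $K$ classes. They suggested that the remaining difference, between a maximum and a sum over classes, favors the DPMM. They also proposed hierarchical models with class-specific covariances.

Closeness of scores does not settle performance, so three questions remain. How well can any detector do? Does RMDS do that well? How much do class-specific covariances add?

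We answer all three. The main result holds for arbitrary priors and likelihoods and is nonasymptotic. It says that when the true class is rarely the runner-up, optimal detection is determined by closed-set classification. Correctly classified inliers can be separated from outliers. Misclassified inliers are distributed like outliers, reweighted by the local error rate. The DPMM sum estimates that error rate, and the RMDS maximum does not.

Sections 2 and 3 give related work and background. Section 4 proves the general result, finds the value of knowing the outlier classes in advance, and computes the limiting AUROC of four Gaussian scores. Section 5 treats hierarchical covariances, and Section 6 works through an example.

## 2 Related Work

The scores we analyze are maximum softmax probability (MSP; Hendrycks and Gimpel, 2017), the Mahalanobis distance score (MDS; Lee et al., 2018) and RMDS. Vaze et al. (2022) found empirically that open-set AUROC is strongly correlated with closed-set accuracy. Theorem 4.1 gives a quantitative law of this kind. Outlier exposure (Hendrycks et al., 2019) trains on auxiliary outliers, and Theorem 4.4 evaluates its ideal form. Zheng et al. (2018) and Slavutsky and Benjamini (2021) study closed-set accuracy for randomly drawn classes.

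Random classes form a random codebook, so our problem is related to soft covering in information theory (Han and Verdú, 1993; Hayashi, 2006). For memoryless channels, the limiting agreement between total variation distance and decoding probability is implicit in the second-order results of Polyanskiy et al. (2010) and Watanabe and Hayashi (2014). Merhav (2026) derives error exponents for testing a codebook output against the output marginal. Those exponents do not describe the transition window, where both errors are of constant order.

Chen and Cao (2026) work in that window and compute the total variation distance between two nearby channels that share a codebook. Their formula contains the same output-conditional Gaussian probability as our Proposition 4.5. Concentration of a sum of random exponentials at its truncated mean is also familiar from the random energy model (Bovier et al., 2002; Ben Arous et al., 2005).

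To our knowledge, the model-free bounds in terms of $\Delta$, the AUROC formulas, the suboptimality of RMDS and the threshold of Section 5 are new.

## 3 Background

### 3.1 Dirichlet process mixture models

Condition on the training labels of a DPMM. There are $K\ge2$ classes with independent parameters $\theta_k\sim p(\theta)$. Class $k$ has training data $\mathcal D_k$, consisting of $N_k$ independent draws from a density $p(x\mid\theta_k)$. Put $\mathcal D=(\mathcal D_k)_{k\le K}$ and $\pi_k=N_k/\sum_jN_j$. The design is *balanced* if all $N_k$ are equal.

Under $P_1$, the test point $X$ is an inlier, drawn from class $Y\sim\pi$. Under $P_0$, it is an outlier, drawn from a fresh parameter. In both cases its marginal density is the prior predictive $p(x)$. With $p(x\mid\mathcal D_k)$ the posterior predictive, define
$$\lambda_k=\log\frac{p(X\mid\mathcal D_k)}{p(X)},\qquad \ell_k=\pi_ke^{\lambda_k},\qquad Z=\sum_k\ell_k .$$
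The DPMM score of Linderman et al. is $\widetilde C=\log(KZ)$. Let $M$ and $S$ be the largest and second largest $\ell_k$, and let $Q=Z-M$.

We use two facts throughout. First, for $f\ge0$,
$$\mathbb E_1[f(\mathcal D,X)\mathbf 1\{Y=k\}]=\mathbb E_0[f(\mathcal D,X)\,\ell_k].\tag{1}$$
Second, under $P_0$ and given $X$, the $\ell_k$ are independent with means $\pi_k$. Both facts remain true if $\mathcal D_k$ is replaced by a statistic of $\mathcal D_k$.

### 3.2 Measures of performance

The closed-set Bayes classifier ranks classes by $\ell_k$, with ties broken in a fixed way. Let $a(x)$ be the probability that it is correct given $X=x$, averaged over training sets. Let $A$ be its accuracy and $\Delta$ the probability that it ranks $Y$ second. By (1),
$$a(x)=\mathbb E_0[M\mid X=x],\qquad m(x):=1-a(x)=\mathbb E_0[Q\mid X=x],\qquad \Delta=\mathbb E_0S .$$
Note that $A=\mathbb E\,a(X)$ and $\Delta\le\min(A,1-A)\le\frac12$.

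The AUROC of a score $s(\mathcal D,x)$ is the probability that an inlier scores above an independent outlier, with ties counted one half. Both points are scored with the same training set. Below, primes denote evaluation at a second outlier $X'$, independent of $(\mathcal D,X)$. By (1),
$$\mathrm{AUROC}(s)=\tfrac12\,\mathbb E_0\big[Z\,(1+\operatorname{sign}(s-s'))\big].\tag{2}$$
Symmetrizing in $(X,X')$ shows that $s=Z$ is optimal, with
$$\mathrm{AUROC}^*=1-\tfrac12\,\mathbb E_0\min(Z,Z').\tag{3}$$
The optimal ROC curve is determined by the Bayes risks
$$\mathcal R(t)=\min_{\text{tests}}\big\{P_1(\text{reject})+tP_0(\text{accept})\big\}=\mathbb E_0\min(Z,t),\qquad t>0 .$$

### 3.3 Gaussian DPMM with tied covariance

Here $\mu_k\sim\mathcal N(\mu_0,\Sigma_0)$ in $\mathbb R^D$, and each class has $N$ points from $\mathcal N(\mu_k,\Sigma)$, with $\Sigma_0,\Sigma\succ0$. The prior predictive is $\mathcal N(\mu_0,\Gamma)$, where $\Gamma=\Sigma_0+\Sigma$. The posterior predictive is $\mathcal N(\mu_k',\Sigma'+\Sigma)$, where $\mu_k'$ is the posterior mean and $\Sigma'=(\Sigma_0^{-1}+N\Sigma^{-1})^{-1}$.

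Let $\hat\mu_k$ be the class sample means and $\hat\Sigma$ the pooled within-class covariance. Let $\hat\mu_0,\hat\Sigma_0$ be the mean and covariance of all the data. Both covariances use the divisor $NK$. Put
$$\mathrm{MD}_k=(x-\hat\mu_k)^\top\hat\Sigma^{-1}(x-\hat\mu_k),\qquad \mathrm{MD}_0=(x-\hat\mu_0)^\top\hat\Sigma_0^{-1}(x-\hat\mu_0).$$
We compare four scores, with $k$ and $j$ ranging over $1,\dots,K$:
$$\mathrm{RMDS}=\max_k(\mathrm{MD}_0-\mathrm{MD}_k),\qquad \mathrm{LSE}=\log\sum_ke^{(\mathrm{MD}_0-\mathrm{MD}_k)/2},$$
$$\mathrm{MDS}=-\min_k\mathrm{MD}_k,\qquad \mathrm{MSP}=\frac{\max_ke^{-\mathrm{MD}_k/2}}{\sum_je^{-\mathrm{MD}_j/2}} .$$
LSE is a plug-in version of the DPMM score.

## 4 Theory: Connecting Optimal Detection and Closed-Set Accuracy

### 4.1 A law for all priors and likelihoods

Put $\varepsilon=\Delta$ for balanced designs, and $\varepsilon=\Delta+\max_k\pi_k$ otherwise.

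**Theorem 4.1.** *For every prior, every likelihood and every $K\ge2$:*

*(a) The likelihood ratio of an outlier is close to its local error rate:* $\ \mathbb E_0\min(|Z-m(X)|,1)\le6\sqrt\varepsilon$.

*(b) For all $t>0$,* $\ |\mathcal R(t)-\mathbb E\min(m(X),t)|\le2(1+\sqrt t)\sqrt\varepsilon$. *Moreover,* $\ |\mathcal R(1)-(1-A)|\le2\sqrt\varepsilon$.

*(c) The optimal AUROC satisfies*
$$\Big|\mathrm{AUROC}^*-\frac{1+A}2-\frac14\mathbb E|a(X)-a(X')|\Big|\le4\sqrt\varepsilon .$$

*(d) The order $\sqrt\varepsilon$ in (b) and (c) cannot be improved. Furthermore, if $Z-m(X)\to0$ in $P_0$-probability along a sequence of models, then $\Delta\to0$.*

The proof splits $Z=Q+M$. By (1), the two terms are the densities of misclassified and correctly classified inliers. We treat them in turn.

**Lemma 4.2.** $\mathbb E_0|Q-m(X)|\le3.2\sqrt\Delta$.

*Proof.* We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Section 3.1). If $f$ is a function of independent variables and $f_k$ does not depend on the $k$th, then $\operatorname{Var}f\le\sum_k\mathbb E(f-f_k)^2$.

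Let $\bar Q$ be $Q$ computed from the truncated values $\ell_k\wedge1$. Let $S_{-k}$ be the value of $S$ after setting $\ell_k=0$. Then $S_{-k}\le S$, and $S_{-k}$ is independent of $\ell_k$ given $X$.

Setting $\ell_k=0$ lowers $\bar Q$ by $S\wedge1$ if $k$ is ranked first or second. Otherwise it lowers $\bar Q$ by $\ell_k\wedge1$, and in that case $\ell_k\le S_{-k}$. Hence
$$\operatorname{Var}_0(\bar Q\mid X)\le2\,\mathbb E_0[S\mid X]+\sum_k\mathbb E_0[\ell_kS_{-k}\mid X]\le3\,\mathbb E_0[S\mid X].$$
The truncation error satisfies
$$0\le Q-\bar Q\le(S-1)_++\sum_k\ell_k\mathbf 1\{S_{-k}>1\},$$
so its mean is at most $\mathbb E_0(S-1)_++P_0(S>1)\le\Delta$. Therefore $\mathbb E_0|Q-m|\le\sqrt{3\Delta}+2\Delta$. Since $\Delta\le\frac12$, this is at most $(\sqrt3+\sqrt2)\sqrt\Delta$. ∎

**Lemma 4.3.** $\int_0^\infty P_0(M>t)^2\,dt\le4\varepsilon$. *In particular,* $\mathbb E_0(M\wedge t)\le2\sqrt{t\varepsilon}$.

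*Proof.* Fix $t$ and condition on $X$. Let $F$ and $F_2$ be the probabilities of $M>t$ and $S>t$. Let $f_k$ be the probability that $k$ is the first index with $\ell_k>t$. Let $h_k$ be the probability that $\ell_j>t$ for some $j>k$. Then
$$F=\sum_kf_k,\qquad F_2=\sum_kf_kh_k,\qquad\int_0^\infty\mathbb EF_2\,dt=\Delta .$$

In a balanced design the $\ell_k$ are i.i.d. So $f_k$ is nonincreasing, and $h_k\ge F(K-k)/K$ by concavity of $n\mapsto1-(1-q)^n$. Chebyshev's sum inequality gives $F_2\ge F^2(K-1)/(2K)\ge F^2/4$.

In general, $h_k\ge\sum_{j>k}f_j$, so $2F_2\ge F^2-F\max_kf_k$. Thus $F\le\sqrt{2F_2}+\max_kf_k$. Markov's inequality gives $f_k\le\min(1,\pi_k/t)$. By Minkowski's inequality,
$$\Big(\int_0^\infty\mathbb EF^2\,dt\Big)^{1/2}\le\sqrt{2\Delta}+\sqrt{2\max_k\pi_k}\le2\sqrt\varepsilon .$$

In both cases, Jensen's inequality gives the first claim. Cauchy–Schwarz gives the second. ∎

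*Proof of Theorem 4.1.* Part (a) follows by adding the bounds of the two lemmas. Since $Q-m$ has mean zero, its positive and negative parts each have mean at most $1.6\sqrt\Delta$. Also
$$m-(m-Q)_+\le Z\le m+M+(Q-m)_+ .\tag{4}$$
This and Lemma 4.3 give the first claim of (b), as well as $\mathcal R(1)\ge1-A-1.6\sqrt\Delta$. In the other direction, $\mathcal R(1)\le\mathbb E_0Q+\mathbb E_0(M\wedge1)\le1-A+2\sqrt\varepsilon$.

For (c), we claim that
$$\min(m+M,m'+M')\le\min(m,m')+M\wedge1+M'\wedge1+(M\wedge M'-1)_+ .$$
By symmetry assume $m\le m'$. The left side is then at most $m+\min(M,M'+1)$, and the claim follows by checking $M\le M'$ and $M>M'$ separately.

Markov's inequality gives $P_0(M'>t\mid\mathcal D)\le1/t$. So the last three terms have total mean at most
$$2\int_0^1P_0(M>t)\,dt+\int_1^\infty\frac{P_0(M>t)}t\,dt\le2\sqrt{5\varepsilon},$$
by Cauchy–Schwarz and Lemma 4.3. Combining this with (3) and (4),
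$$\big|\mathrm{AUROC}^*-1+\tfrac12\mathbb E\min(m,m')\big|\le(1.6+\sqrt5)\sqrt\varepsilon\le4\sqrt\varepsilon .\tag{5}$$
Finally, $\mathbb E\min(m,m')=1-A-\frac12\mathbb E|a-a'|$.

For (d), take a balanced design with $\theta$ uniform on $\{0,1\}$ and $X=\theta$. Then $a$ is constant, $\Delta\le A\le2/K$, and $KZ/2$ is $\mathrm{Binomial}(K,\frac12)$. We have $1-\mathcal R(1)=\frac12\mathbb E_0|Z-1|$ and $\mathrm{AUROC}^*-\frac12=\frac14\mathbb E_0|Z-1|$. Both are of order $K^{-1/2}$, which proves sharpness.

For the converse, note that $Q\le Z-\ell_k$ for every $k$. Hence
$$\mathbb E_0[Q;\,Q>c]\le\sum_k\mathbb E_0[\ell_k;\,Z-\ell_k>c]\le1/c,$$
so $Q$ is uniformly integrable over all models. If $Z-m\to0$ in probability, then $(Q-m)_+\to0$ in $L^1$, and so $Q-m\to0$ in $L^1$. Thus $M\to0$ in probability. Since $S\le\min(M,Q)$, we get $\mathbb E_0S\to0$. ∎

The quantity $\Delta$ is the slope of accuracy against $\log K$. Indeed, in a balanced design, deleting one class at random gives $\Delta_K=(K-1)(A_{K-1}-A_K)$. The theorem therefore applies whenever accuracy varies slowly with $\log K$. The results below verify this for high-dimensional Gaussian models.

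### 4.2 The value of outlier exposure

Suppose outliers come from a second, independent set of $K$ classes with the same sizes. Suppose also that the detector is given the training data of both sets. Write $\mathcal R_{\rm exp}$ and $\mathrm{AUROC}_{\rm exp}$ for its optimal performance.

**Theorem 4.4.** *For every prior and likelihood,*
$$|\mathcal R_{\rm exp}(1)-(1-A)|\le4\sqrt\varepsilon,\qquad\big|\mathrm{AUROC}_{\rm exp}-1+\tfrac12(1-A)^2\big|\le4\sqrt\varepsilon .$$

*Proof.* Use tildes for the second set of classes. By Lemma 4.2,
$$\mathcal R_{\rm exp}(1)=\mathbb E_0\min(Z,\tilde Z)\ge1-A-3.2\sqrt\Delta .$$
If two densities have overlap $o=\int\min(p_1,p_2)$, the product of their common part with itself is symmetric, so every score has $1-\mathrm{AUROC}\ge o^2/2$. Applying this given both training sets and using Jensen's inequality,
$$1-\mathrm{AUROC}_{\rm exp}\ge\tfrac12(1-A)^2-3.2\sqrt\Delta .$$

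For the upper bounds, let $u=P_0(M>1)$ and $v=\mathbb E_0[M;M\le1]$. Lemma 4.3 gives $u+v\le2\sqrt\varepsilon$, and (1) gives $P_1(M\le1)\le1-A+v$. So accepting when $M>1$ has risk at most $1-A+2\sqrt\varepsilon$.

Now use the score $\mathbf 1\{M>1\}-\mathbf 1\{\tilde M>1\}$. With probability at least $1-2u$, the inlier has $\tilde M\le1$ and the outlier has $M\le1$. On that event the inlier scores higher, except for a tie when it has $M\le1$ and the outlier has $\tilde M\le1$. These last two events are independent. Hence
$$1-\mathrm{AUROC}_{\rm exp}\le2u+\tfrac12P_1(M\le1)^2\le\tfrac12(1-A)^2+2u+v .\qquad∎$$

As $\varepsilon\to0$, complete knowledge of the outlier classes therefore leaves the balanced error at $(1-A)/2$. It raises the AUROC by $\frac12A(1-A)-\frac14\mathbb E|a-a'|$, which is at most $1/8$.

### 4.3 Exact performance of Mahalanobis scores

Consider a sequence of balanced models, and put $W=\lambda_Y-\log K$ under $P_1$. We say that the sequence lies in the *window* $(b,r)$, with $b\in\mathbb R$ and $r\in[0,1)$, if for some $\sigma\to\infty$,
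$$W/\sigma=T(X)+\Xi+o_P(1),\qquad T(X)\Rightarrow\mathcal N\Big(\frac b{\sqrt{1-r}},\frac r{1-r}\Big),\tag{6}$$
where the conditional law of $\Xi$ given $X$ converges in probability to $\mathcal N(0,1)$. Thus $r$ is the limiting share of the variance of $W$ explained by $X$.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Write $\Phi_2(\cdot,\cdot;\rho)$ for the standard bivariate normal distribution function with correlation $\rho$.

**Proposition 4.5.** *If $|W|\to\infty$ in probability, then $\Delta\to0$ and $a(X)-P_1(W>0\mid X)\to0$ in $L^1$. In the window $(b,r)$, we have $a(X)-\Phi(T(X))\to0$ in $L^1$, $A\to\Phi(b)$, and*
$$\mathrm{AUROC}^*\to1-\tfrac12\Phi_2(-b,-b;1-r).\tag{7}$$

*Proof.* For fixed $t\in(0,1)$, (1) gives $P_0(M>t)\le\mathbb E_1[e^{-W};W>\log t]\to0$. Under $P_1$, the classes other than $Y$ behave as under $P_0$. Hence $P_1(W>0,\ Y\text{ is not ranked first})\to0$.

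Also by (1), $P_1(W\le\log t,\ Y\text{ is in the top two})\le2t$, while $P_1(\log t<W\le0)\to0$. Letting $t\downarrow0$ shows that $\Delta\to0$, and that correct classification differs from $\{W>0\}$ by an event of vanishing probability.

In the window, $W/\sigma$ has a continuous limit law, so $|W|\to\infty$. Moreover $P_1(W>0\mid X)=\Phi(T(X))+o_P(1)$. Let $T,T'$ be independent with the limit law in (6), and let $G$ be an independent standard normal. Then $A\to P(G<T)=\Phi(b)$ and
$$\mathbb E\min(m,m')\to P(G+T<0,\ G+T'<0)=\Phi_2(-b,-b;1-r).$$
Now apply (5). ∎

For the tied model, let $s_1,\dots,s_D\in(0,1)$ be the eigenvalues of $I-\Gamma^{-1/2}(\Sigma'+\Sigma)\Gamma^{-1/2}$. They are the fractions of variance explained by the class in each direction. Put
$$\mathcal I=-\tfrac12\sum_i\log(1-s_i),\qquad V=\sum_is_i .$$
With $T,T'$ as in the last proof and a positive function $w$, define
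$$J(w)=\frac14\,\mathbb E\Big[\big(\Phi(T')-\Phi(T)\big)\frac{w(T)-w(T')}{w(T)+w(T')}\Big].$$

**Theorem 4.6.** *Consider tied Gaussian models with $V\to\infty$ and*
$$\frac{\mathcal I-\log K}{\sqrt V}\to b\in\mathbb R,\qquad\frac{\sum_is_i^2}{2V}\to r,\qquad\frac VD\to\tau,\qquad\frac{\min(N,K)}{(D+\log K)^3}\to\infty .$$
*These models lie in the window $(b,r)$. With all parameters estimated as in Section 3.3, and $G$ standard normal,*
$$\begin{aligned}
\mathrm{AUROC}(\mathrm{LSE})&\to1-\tfrac12\Phi_2(-b,-b;1-r)=\lim\mathrm{AUROC}^*,\\
\mathrm{AUROC}(\mathrm{RMDS})&\to\tfrac12(1+\Phi(b))+J(\phi),\\
\mathrm{AUROC}(\mathrm{MSP})&\to\tfrac12(1+\Phi(b))+J\big(\phi/(1-\Phi)\big),\\
\mathrm{AUROC}(\mathrm{MDS})&\to\mathbb E\,\Phi\Big(\sqrt{\tfrac\tau{4-\tau}}\,\big(b+|b+G|\big)\Big).
\end{aligned}$$
*RMDS is asymptotically optimal if and only if $r=0$. The same holds for MSP.*

The proof is in Appendix A. Its key step is that, on outliers,
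$$Z\approx\Phi(-T),\qquad\sigma M\approx\phi(T)/E,$$
where $E$ is an independent standard exponential variable. The sum measures the local error rate. The maximum is a noisy and non-monotone function of that rate.

The quantity $\kappa=\|\hat\Sigma_0^{-1/2}\hat\Sigma\hat\Sigma_0^{-1/2}\|_{op}$ of Linderman et al. equals $(1+o_P(1))\max_i(1-s_i)$ here. Their regime $\kappa\to0$ thus forces $r=\frac12$, the largest value possible in the tied model. There is no conflict with their bound, because the two scores differ by the term that the bound allows for. That term matters for detection.

## 5 Hierarchical Gaussian DPMMs

Theorems 4.1 and 4.4 apply directly to the full, diagonal and coupled diagonal models of Linderman et al. We now evaluate the limit for the full covariance model, in which
$$\Sigma_k\sim\mathrm{IW}(\nu,\Psi_0),\qquad\mu_k\mid\Sigma_k\sim\mathcal N(\mu_0,\Sigma_k/\kappa_0).$$
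The hyperparameters are known, $\kappa_0>0$ is fixed, and each class has $N$ points. Let $D\to\infty$ with
$$D/\nu\to y_0,\qquad D/(\nu+N)\to y_1,\qquad0<y_1<y_0<1 .$$
This allows fewer points per class than dimensions. Put $v_j=1/(1-y_j)$, $\mathcal I=\mathbb E_1\lambda_Y$, and
$$\omega=\frac{\kappa_0}{\kappa_0+1}\frac{v_1}{v_0},\qquad V=D\Big(\frac{v_0-v_1}2+\frac{v_1}{\kappa_0+1}\Big),\qquad r=\frac{(1-\omega)^2v_0D}{2V}.$$

**Theorem 5.1.** *With $\iota(y)=-\log(1-y)/(2y)$,*
$$\mathcal I/D\to\tfrac12\log(1+1/\kappa_0)+\iota(y_0)-\iota(y_1).$$

*(a) If $(\mathcal I-\log K)/\sqrt V\to b\in\mathbb R$, the models lie in the window $(b,r)$, so (7) holds. If the limit is $+\infty$ or $-\infty$, then $\mathrm{AUROC}^*$ tends to $1$ or $\frac12$, respectively.*

*(b) Consider detectors that see the training data only through the class sample means. Their optimal AUROC tends to $1$ or $\frac12$ according as $\lim D^{-1}\log K$ is below or above $\frac12\log(1+1/\kappa_0)$.*

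The proof is in Appendix B. Since $\iota$ is increasing, using class-specific covariances multiplies the critical number of classes by the exponentially large factor $e^{D(\iota(y_0)-\iota(y_1)+o(1))}$. Between the two thresholds, the hierarchical DPMM is asymptotically perfect, while every detector based on class means is at chance.

## 6 A Worked Example

Take $\Sigma_0=c\Sigma$ with $c\to\infty$ and $D\to\infty$. Let $N$ be large enough for Theorem 4.6, and let $\log K=\mathcal I+O(1)$. Then $\kappa\to0$, $b=0$, $r=\frac12$ and $\tau=1$, and the closed-set accuracy tends to $\frac12$.

Here $\Phi_2(0,0;\frac12)=\frac13$. The symmetry $(T,T')\mapsto(-T,-T')$ gives $J(\phi)=0$. The normal hazard rate is strictly increasing, so $J(\phi/(1-\Phi))<0$. Finally, $\mathbb E\Phi(|G|/\sqrt3)=\frac12+\frac1\pi\arctan\frac1{\sqrt3}=\frac23$.

| Detector | Limiting AUROC |
|---|---|
| Outlier classes known | $7/8$ |
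| DPMM score, or LSE | $5/6$ |
| RMDS | $3/4$ |
| MSP | strictly below $3/4$ |
| MDS | $2/3$ |

The ordering differs when $\max_is_i\to0$, so that $r=\tau=0$. Then LSE, RMDS and MSP all attain the optimum $(1+A)/2$, while MDS is at chance. Subtracting the background distance is essential in that regime, and the choice between a maximum and a sum is immaterial.

## 7 Discussion

We expressed optimal detection of new classes through closed-set quantities, for arbitrary priors and likelihoods. In Gaussian mixtures this gives exact limits, and it identifies what RMDS loses by taking a maximum.

**Limitations and Future Work.** The bound $4\sqrt\Delta$ is too loose to predict benchmark results when $\Delta$ is a few percent, and we report no experiments. New classes must be exchangeable with old ones. This can fail for far outliers, or when the features were trained on the inlier classes.

Theorem 4.6 needs $K$ and $N$ much larger than $D^3$, so estimation with $K$ comparable to $D$ remains open. Theorem 5.1 assumes a correct model with known hyperparameters. It does not explain the weak Imagenet performance of the full covariance model reported by Linderman et al.

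**Conclusion.** When runner-up errors are rare, an optimal detector accepts the inliers that the classifier identifies and ranks the remaining points by local error rate. The DPMM score does both. RMDS does the first, and outside the weak-signal regime it fails to do the second.

## Appendix A. Proof of Theorem 4.6

### A.1 The window

Choose affine coordinates in which $X=\xi\sim\mathcal N(0,I)$ and $\Sigma'+\Sigma=\operatorname{diag}(1-s_i)$. Under $P_1$, the true class has $\mu'_{Y,i}=s_i\xi_i+\sqrt{s_i(1-s_i)}\,g_i$, with $g\sim\mathcal N(0,I)$ independent of $\xi$. Substituting into the Gaussian densities gives $W=\sigma T+U$, where $\sigma^2=V-\frac12\sum_is_i^2\ge V/2$ and
$$\sigma T=\mathcal I-\log K+\tfrac12\sum_is_i(\xi_i^2-1),\qquad U=\sum_i\Big[\sqrt{s_i(1-s_i)}\,\xi_ig_i-\tfrac12s_i(g_i^2-1)\Big].$$
Lyapunov's theorem gives the limit law of $T$ in (6).

The conditional variance of $U$ is $\sigma_\xi^2=\sum_i[s_i(1-s_i)\xi_i^2+s_i^2/2]$. It has mean $\sigma^2$ and variance at most $2V$, so $\sigma_\xi/\sigma\to1$ in probability. The conditional characteristic function of $U$ is
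$$\psi(t)=\prod_i(1+\mathrm its_i)^{-1/2}\exp\Big(\frac{\mathrm its_i}2-\frac{t^2s_i(1-s_i)\xi_i^2}{2(1+\mathrm its_i)}\Big).$$
Using $s_i\le1$ and $\log(1+u)\ge u/(1+u)$, we get
$$\log\psi(t)=-\tfrac12t^2\sigma_\xi^2(1+O(|t|))\ \ \text{for }|t|\le\tfrac12,\qquad|\psi(t)|\le\exp\Big(-\frac{t^2\sigma_\xi^2}{2(1+t^2)}\Big)\ \ \text{for all }t.\tag{8}$$
The first estimate proves (6) with $\Xi=U/\sigma$. By Proposition 4.5 and Theorem 4.1(a),
$$Z=\Phi(-T)+o_P(1)\quad\text{under }P_0.\tag{9}$$
Also $\mathcal I\ge V/2$, so $\log K\ge V/2-O(\sqrt V)$. In particular $\sigma/K\to0$.

### A.2 The largest term

We follow the local limit argument of Stone (1965). Let $f$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, (8) and dominated convergence give
$$\sup_z\Big|\sigma\,\mathbb E[f(U-z)\mid\xi]-\phi(z/\sigma)\int f\Big|\to0\quad\text{in probability}.$$
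Let $h(x)=e^{-x}\mathbf 1\{x>0\}$. For each $\delta>0$, there are such functions with $f_-\le h\le f_+$ and $\int(f_+-f_-)\le\delta$ (Graham and Vaaler, 1981). So the display also holds for $h$.

For fixed $u>0$, (1) now gives
$$KP_0(\sigma\ell_1>u\mid\xi)=\frac\sigma u\,\mathbb E_1\big[h(W-\log(u/\sigma))\mid\xi\big]=\frac{\phi(T)}u+o_P(1).$$
By conditional independence, $P_0(\sigma M\le u\mid\xi)=e^{-\phi(T)/u}+o_P(1)$. Hence under $P_0$,
$$(T(X),\sigma M)\Rightarrow(T,\phi(T)/E),\tag{10}$$
where $E$ is standard exponential and independent of $T$. Under $P_1$, the same limit holds for the maximum over the $K-1$ wrong classes.

Two outliers scored with the same training set have independent limits in (10). To see this, put $F(\mathcal D)=P_0(T\le t,\ \sigma M\le u\mid\mathcal D)$. Deleting class $k$ raises $F$ by
$$d_k=P_0\big(T\le t,\ k\text{ is the only class with }\sigma\ell_k>u\ \big|\ \mathcal D\big).$$
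We have $\sum_kd_k\le1$, and $d_k\le\sigma/(Ku)$ by Markov's inequality. Efron–Stein gives $\operatorname{Var}F\le\sigma/(Ku)\to0$. The joint distribution function for two outliers is the expectation of a product of two such functions, so it factorizes in the limit.

### A.3 Estimated parameters

Put $q_0=|\xi|^2$ and $q_k=(X-\mu_k')^\top(\Sigma'+\Sigma)^{-1}(X-\mu_k')$, so that $\lambda_k=\mathcal I+(q_0-q_k)/2$. Then $q_0=O_P(D)$.

We also have $\min_{k\ge1}q_k=O_P(D)$ under both laws. Under $P_1$, this holds because $q_Y\sim\chi^2_D$. Under $P_0$, it follows from (10) and
$$\min_{k\ge1}q_k=q_0+2(\mathcal I-\log K)-2\log M.\tag{11}$$

Let $L=D+\log K$ and $\eta=\sqrt{L/\min(N,K)}$, so that $\eta L\to0$. The empirical covariance of $n\ge D$ Gaussian vectors has relative error $O_P(\sqrt{D/n})$ in the Loewner order (Vershynin, 2018, Section 4.7).

The matrix $NK\hat\Sigma$ is Wishart with scale $\Sigma$ and $K(N-1)$ degrees of freedom, and $\Sigma'\preceq\Sigma/N$. The matrix $\hat\Sigma_0-\hat\Sigma$ is the empirical covariance of the $\hat\mu_k$, which are i.i.d. $\mathcal N(\mu_0,\Sigma_0+\Sigma/N)$. Therefore $\hat\Sigma$ and $\hat\Sigma_0$ approximate $\Sigma'+\Sigma$ and $\Gamma$ with relative error $O_P(\eta)$.

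Each $\hat\mu_k-\mu_k'$ is centered Gaussian with covariance $\Sigma/N-\Sigma'\preceq\Sigma/N$. So $\max_k|\Sigma^{-1/2}(\hat\mu_k-\mu'_k)|=O_P(\eta)$. Likewise $|\Gamma^{-1/2}(\hat\mu_0-\mu_0)|=O_P(\eta)$. It follows that, uniformly in $k=0,\dots,K$,
$$|\mathrm{MD}_k-q_k|\le O_P(\eta)\,(q_k+1).$$

Thus $\mathrm{MD}_0$ and $\min_{k\ge1}\mathrm{MD}_k$ differ from their ideal values by $o_P(1)$. The same holds for $\log\sum_ke^{-\mathrm{MD}_k/2}$. Indeed, the derivative of $\beta\mapsto\log\sum_ke^{-\beta q_k/2}$ has absolute value at most $\frac12\min_kq_k+\beta^{-1}\log K$, which is $O_P(L)$ near $\beta=1$.

Up to deterministic constants and $o_P(1)$ errors, under both laws, we therefore have
$$\mathrm{LSE}=\log Z,\qquad\tfrac12\mathrm{RMDS}=\log M,\qquad\log\mathrm{MSP}=\log(M/Z),\qquad\mathrm{MDS}=2\log M-|\xi|^2.\tag{12}$$

### A.4 The AUROC limits

On correctly classified inliers, $W\to+\infty$ in probability by the proof of Proposition 4.5, while $Z-\ell_Y$ has mean at most one. Thus $M,Z\to\infty$ and $M/Z\to1$. On outliers, (9) and (10) give $Z=O_P(1)$, $M\to0$ and $M/Z\to0$. So each of the first three scores ranks a correctly classified inlier above an outlier, except on an event of vanishing probability.

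In (2), split $Z=M+Q$. The $M$ term contributes $A+o(1)$. In the $Q$ term, Lemma 4.2 lets us replace $Q$ by $m$. Symmetrizing gives
$$\mathrm{AUROC}(s)=\frac{1+A}2+\frac14\mathbb E_0\big[(m-m')\operatorname{sign}(s-s')\big]+o(1).\tag{13}$$

For LSE, (9) and (12) show that the expectation is $\mathbb E|m-m'|+o(1)$. This is the optimal value in Theorem 4.1(c).

For RMDS and MSP, the shifted outlier score converges to $\log(w(T)/E)$, with $w=\phi$ and $w=\phi/(1-\Phi)$ respectively. For independent standard exponentials $E,E'$,
$$\mathbb E\Big[\operatorname{sign}\Big(\frac{w(T)}E-\frac{w(T')}{E'}\Big)\,\Big|\,T,T'\Big]=\frac{w(T)-w(T')}{w(T)+w(T')}.$$
Since $m-m'=\Phi(T(X'))-\Phi(T(X))+o_P(1)$, the second term of (13) tends to $J(w)$.

If $r=0$, then $T$ is constant, and all three limits equal $(1+\Phi(b))/2$. If $r>0$, then $T\ne T'$ almost surely, and the displayed ratio has absolute value less than one. Hence $J(w)<\frac14\mathbb E|\Phi(T)-\Phi(T')|$, which is strict suboptimality.

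It remains to treat MDS. Under $P_1$, Lyapunov's theorem and the conditional normality of $U$ give
$$\Big(\frac W{\sqrt V}-b,\ \frac{|\xi|^2-D}{\sqrt{2D}}\Big)\Rightarrow(G,G_0),$$
a standard normal pair. Its correlation is $\sqrt{\tau/2}$, because $\operatorname{Cov}(W,|\xi|^2)=V$.

By (10), $\log M=W_++O_P(\log\sigma)$ under $P_1$, and $\log M=O_P(\log\sigma)$ under $P_0$. After centering and dividing by $\sqrt{2D}$, the inlier score converges to $\sqrt{2\tau}\,(b+G)_+-G_0$. The outlier score depends to leading order only on $X'$, so it converges to an independent standard normal $-G_0'$.

Given $G$, the difference $G_0-G_0'$ is normal with mean $\sqrt{\tau/2}\,G$ and variance $2-\tau/2$. The limiting AUROC is therefore
$$\mathbb E\,\Phi\Big(\sqrt{\tfrac\tau{4-\tau}}\,\big(2(b+G)_+-G\big)\Big),$$
and $2(b+G)_+-G=b+|b+G|$. ∎

## Appendix B. Proof of Theorem 5.1

By affine invariance, take $\mu_0=0$ and $\Psi_0=I$. Under a normal-inverse Wishart law with parameters $(n,\Psi,\kappa,\mu)$, the predictive log density is
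$$\log\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac{n+1-D}2)}-\frac D2\log\big(\pi(1+1/\kappa)\big)-\frac12\log|\Psi|+\frac{n+1}2\log\beta,\tag{14}$$
where $\Gamma$ now denotes the gamma function and
$$\beta=\Big(1+\frac\kappa{\kappa+1}(x-\mu)^\top\Psi^{-1}(x-\mu)\Big)^{-1}.$$
Observing $x$ adds $\frac\kappa{\kappa+1}(x-\mu)(x-\mu)^\top$ to $\Psi$, and so divides $|\Psi|$ by $\beta$. When $x$ is drawn from the predictive, $\beta\sim\mathrm{Beta}(\frac{n+1-D}2,\frac D2)$, whatever the values of $\Psi$ and $\mu$.

### B.1 The mean

Let $\Psi_{\mathcal D}$ be the posterior scale of the true class after its $N$ training points. Then $-\log|\Psi_{\mathcal D}|$ is a sum of $N=O(D)$ independent log-Beta variables, each of variance $O(1/D)$. Its variance is therefore $O(1)$, and its mean is $\int_\nu^{\nu+N}\log(1-D/t)\,dt+o(D)$.

By Stirling's formula, the predictive expectation of (14), for $\nu\le n\le\nu+N$, is
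$$-\frac D2\log\frac{2\pi e(1+1/\kappa)}{n-D}-\frac12\log|\Psi|+o(D).$$
Subtracting the prior value from the posterior value gives
$$\begin{aligned}\mathcal I&=\frac D2\log\Big(1+\frac1{\kappa_0}\Big)+\frac D2\log\frac{\nu+N-D}{\nu-D}+\frac12\int_\nu^{\nu+N}\log\Big(1-\frac Dt\Big)dt+o(D)\\
&=\frac D2\log\Big(1+\frac1{\kappa_0}\Big)+\Big[\frac t2\log\Big(1-\frac Dt\Big)\Big]_{t=\nu}^{t=\nu+N}+o(D).\end{aligned}$$
This is the stated limit.

### B.2 The fluctuations

Work under $P_1$. Let $B_0$ and $B_1$ be the values of $\beta$ at $X$ under the prior and under the posterior of the true class. Put
$$\Lambda_0=\tfrac{\nu+1}2(\log B_0-\mathbb E\log B_0),\qquad\Lambda_1=\tfrac{\nu+N+1}2(\log B_1-\mathbb E\log B_1).$$
By (14), $\lambda_Y-\mathcal I=\Lambda_1-\Lambda_0+O_P(1)$. The Beta laws and the delta method give $\Lambda_j/\sqrt D\Rightarrow\mathcal N(0,v_j/2)$. It remains to find their dependence.

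Update the prior with $X$ first, obtaining scale $\Psi_X$ and mean $\mu_X$. Standardize the training points of class $Y$ by $x\mapsto\Psi_X^{-1/2}(x-\mu_X)$. The standardized sample follows the model with parameters $(\nu+1,I,\kappa_0+1,0)$. It is therefore rotation invariant and independent of $X$. Let $H^{-1}$ and $u$ be its posterior scale and mean.

Put $z=\Psi_X^{-1/2}(X-\mu_X)$, so that $|z|^2=\frac{\kappa_0}{\kappa_0+1}(1-B_0)$. The final posterior does not depend on the order of the observations. Undoing the rank-one update by $X$ gives
$$1-B_1=c\,(z-u)^\top H(z-u),\qquad c=\frac{\kappa_0+N+1}{\kappa_0+N}.$$
Rotate so that $z=|z|e_1$. This preserves the law of $(H,u)$ and its independence from $X$, and yields
$$1-B_1=c\big(|z|^2H_{11}-2|z|(Hu)_1+u^\top Hu\big).\tag{15}$$

We need two facts about $(H,u)$.

First, $H^{-1}=I+CC^\top$, where the $D\times N$ matrix $C$ of scaled innovations has density proportional to $|I+CC^\top|^{-(\nu+1+N)/2}$. Condition on all rows of $C$ but the first. Then $H_{11}=1/(1+|\zeta|^2)$, where the standardized first row $\zeta\in\mathbb R^N$ has density proportional to $(1+|\zeta|^2)^{-(\nu+1+N)/2}$. Hence $H_{11}\sim\mathrm{Beta}(\frac{\nu+1}2,\frac N2)$, and $H_{11}\to y_1/y_0$ in probability.

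Second, the posterior formula gives $H^{-1}\succeq I+uu^\top$, so $|Hu|^2\le u^\top Hu\le1$. Rotation invariance then gives $\mathbb E(Hu)_1^2\le1/D$.

Define $B_*$ by (15), with $B_0$ replaced by its mean in the formula for $|z|$. Then $B_*$ is independent of $X$. Since $B_0-\mathbb EB_0=O_P(D^{-1/2})$ and $1-\mathbb EB_0\to y_0>0$, the two facts give
$$B_1-B_*=\frac{\kappa_0}{\kappa_0+1}\frac{y_1}{y_0}(B_0-\mathbb EB_0)+o_P(D^{-1/2}).$$
By the delta method,
$$\Lambda_1=\omega\Lambda_0+U+o_P(\sqrt D),\qquad U=\tfrac12(\nu+N)v_1(B_*-\mathbb EB_1).$$
Here $\Lambda_0$ is a function of $X$, and $U$ is independent of $X$. Dividing characteristic functions shows that $U/\sqrt D\Rightarrow\mathcal N(0,(v_1-\omega^2v_0)/2)$. This variance is positive because $\omega^2v_0<v_1^2/v_0<v_1$. Thus
$$W=\mathcal I-\log K-(1-\omega)\Lambda_0+U+o_P(\sqrt D).$$

The two random terms have asymptotic variances $rV$ and $(1-r)V$. For finite $b$, this is (6) with $\sigma^2=(1-r)V$. For infinite $b$, we have $W\to\pm\infty$, so Proposition 4.5 gives $\Delta\to0$ and $A\to1$ or $A\to0$. Theorem 4.1(c) then completes (a).

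### B.3 Class means

Given only the sample mean $\bar x$, the posterior is normal-inverse Wishart with $n=\nu+1$, $\kappa=\kappa_0+N$ and
$$\Psi=I+\frac{\bar x\bar x^\top}{1/\kappa_0+1/N}.$$
Here $|\Psi|^{-1}$ has the law of $B_0$, so $\log|\Psi|=O_P(1)$. Passing from $n=\nu$ to $n=\nu+1$ changes the gamma term of (14) by $O(1)$. For both predictives, the last term of (14) equals $\frac\nu2\log(1-D/\nu)+O_P(\sqrt D)$.

The log density ratio of the true class is therefore $\frac D2\log(1+1/\kappa_0)+O_P(\sqrt D)$. So $W\to+\infty$ below the stated threshold and $W\to-\infty$ above it. Proposition 4.5 and Theorem 4.1(c), applied to the statistics $\bar x_k$, give (b). ∎
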